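\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\OCPT}{\mathrm{OCP}_T}

\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{MPC without Terminal Ingredients for Suppressible Epidemics:
A Uniform Horizon under Slow Reinfection and the Sharp Horizon for SEIRS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
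We study model predictive control (MPC) without terminal ingredients for compartmental epidemic models in which a lockdown suppresses the disease.
We prove that one prediction horizon gives recursive feasibility on the entire viability kernel, for every running cost and all caps on the infected compartments, provided that immunity is lost slowly or the caps enforce a low prevalence.
The model may have any finite number of groups and stages.
Its rates must vary within fixed ratios, and either all contacts are scaled jointly or each closed group has a single force of infection.
For the SEIRS model with an arbitrary waning rate we find the critical horizon $T^\star$ in closed form.
A horizon of $T^\star$ plus one sampling period works for every cap, whereas every horizon below $T^\star$ fails for some cap.
For costs comparable to the squared prevalence, sufficiently long horizons also eliminate the disease exponentially.
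A counterexample shows that, for general models with fast waning, there may be no finite horizon for which initial feasibility implies recursive feasibility.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

A compartmental model describes an epidemic through the flows between finitely many classes of individuals, see \cite{Het2000}.
Model predictive control (MPC), see \cite{GruPan17}, is a natural way to choose interventions in such a model because it can enforce a hard cap on hospital occupancy.
It has been applied to detailed models of Covid-19, for example in \cite{Grundel22,Koehler21}.
However, a plan that respects the cap over the prediction horizon may lead to a state from which a later violation is unavoidable.
One would therefore like to know how far the controller must look ahead to be \emph{recursively feasible}, that is, to find a feasible plan at every sampling instant once it has found one at the first.

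Most guarantees for epidemic models use terminal ingredients.
The paper \cite{Sauerteig22} constructs a terminal set for the susceptible-exposed-infectious-removed (SEIR) model.
In \cite{Talaei26} the authors treat a network model with a spectral constraint, and their terminal set is invariant because the susceptible compartments decrease.
The paper \cite{Melhani26} includes waning immunity and uses no terminal ingredients, but it softens the hospital constraint and examines the closed loop numerically.

Our starting point is the work of Esterhuizen, Sauerteig, Streif and Worthmann \cite{Source24}.
They study the SEIR model with a hard cap and a quadratic cost, and they dispense with terminal ingredients.
Their main theorem asserts that a sufficiently long horizon works on a subset of the \emph{admissible set} (the viability kernel).
They observe in a simulation that two days are already enough, and they pose more general costs and models, especially models with reinfection, as open problems.
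Reinfection causes two difficulties.
The susceptible compartments no longer decrease, and the infinite-horizon cost may be infinite at every infected state (Remark~\ref{rem:endemic}).
The second one prevents the use of the general results in \cite{Boccia14,EWS20}, which concern sublevel sets of the infinite-horizon value function.

We take a route that does not involve the cost.
Call $H$ a \emph{safe horizon} if the caps can be respected forever from every state from which they can be respected for $H$ days.
This is the finite determination property of \cite{GilbertTan91}, and its use for recursive feasibility is known from \cite{Kerrigan00}.
It fails even for $\dot x=x+u$, $|u|\le1$, $|x|\le2$.
We prove that it holds, uniformly in the caps, for a large class of epidemic models.

Our first main result, Theorem~\ref{thm:general}, concerns mass-action models with arbitrary flow diagrams.
We assume that each rate varies within a fixed ratio, that contacts are scaled jointly or act through one force of infection per closed group, and that the lowest contact rates suppress the disease.
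If immunity is lost slowly, or if the caps enforce a low prevalence, then there is a safe horizon that depends only on the number of compartments, the bounds on the data and the rate of suppression.
The permitted rate of immunity loss does not depend on the caps either.
Thus, the result covers caps far below the endemic level.

Our second main result, Theorem~\ref{thm:seirs}, is explicit.
Add loss of immunity at an \emph{arbitrary} rate to the model of \cite{Source24}, and suppose that the lowest contact rate $\beta_{\min}$ is below the highest removal rate $\gamma_{\max}$.
With $\eta^{-1}$ the mean latent period, the number
\begin{equation}\label{eq:Tstar}
T^\star=\frac{\ln(\mu_+/\mu_-)}{\mu_+-\mu_-},\qquad
\mu_\pm=\frac{\eta+\gamma_{\max}\pm\sqrt{(\eta-\gamma_{\max})^2+4\eta\beta_{\min}}}{2},
\end{equation}
is a safe horizon for every cap, and no smaller number has this property.
For the parameters in \cite{Source24} it is about $3.53$ days.
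Under an explicit bound on the cap, the same formula holds for networks of any size.
The theorem also identifies the admissible set as the set on which a permanent lockdown respects the cap.
Descriptions of this set without reinfection were given in \cite{Avram22} for the SIR model and in \cite{ELS21} for the SIR and SEIR models.

Section~\ref{sec:models} introduces the models and assumptions.
Section~\ref{sec:MPC} proves the two theorems, derives the closed-loop guarantees (Theorem~\ref{thm:mpc}) and examines what happens without suppression or slow waning.
Section~\ref{sec:numerics} evaluates \eqref{eq:Tstar}, and Section~\ref{sec:conclusion} lists open questions.

\section{Constrained Compartmental Models and Sets of Interest}\label{sec:models}

This section introduces a general class of models, the SEIRS network model, and the admissible set.
Inequalities between vectors or arrays hold entrywise, and $|\cdot|$ is the $1$-norm.

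\subsection{The General Model}\label{subsec:general}

The compartments $1,\dots,d$ are split into uninfected ones, $\cN$, and infected ones, $\cI$.
Accordingly, we write $\x=(\bs,\z)$, and we call $|\z|$ the \emph{prevalence}.
There are two kinds of flow from a compartment $a$ to a compartment $b\ne a$.
A \emph{transition} has size $q_{ba}x_a$, and no transition leads from $\cN$ to $\cI$.
Transitions describe progression, testing, hospitalisation, recovery, vaccination and loss of immunity.
An \emph{infection} leads from $a\in\cN$ to $b\in\cI$ and has size $\lambda_{ba}x_a$, where $\lambda_{ba}:=\sum_{j\in\cI}\beta_{baj}x_j$.
With $\lambda_{ba}:=0$ for all other pairs, the model reads
\begin{equation}\label{eq:model}
\dot x_b=\sum_{a\ne b}(q_{ba}+\lambda_{ba})x_a-\sum_{c\ne b}(q_{cb}+\lambda_{cb})x_b .
\end{equation}
The input $\bu=(\beta,q)$ consists of the contact rates and the transition rates.
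It is a measurable function with values in $\mathbb U=\mathbb B\times\mathbb Q$, where $\mathbb B$ and $\mathbb Q$ are compact, possibly finite, sets of nonnegative arrays.
The set $\mathbb B$ has a least element $\beta^{\min}$, the \emph{lockdown}.
The state lies in a set $\mathbb D\subseteq[0,1]^d$ that is forward invariant under all inputs, for example the set of states with given group sizes.
The infected compartments satisfy $\dot\z=A(\bs,\bu)\z$, where
\[
A_{bj}=q_{bj}+\sum_{a\in\cN}\beta_{baj}x_a\quad(b\neq j),\qquad
A_{jj}=-\sum_{c\ne j}q_{cj}+\sum_{a\in\cN}\beta_{jaj}x_a .
\]
The state constraint is $\x\in\X:=\{\x\in\mathbb D:\z\in Z\}$.
Here $Z\subseteq\R_{\ge0}^{\cI}$ is any \emph{lower set}, which means that $\z\in Z$ and $0\le\z'\le\z$ imply $\z'\in Z$.
This includes any collection of caps on nonnegative combinations of infected compartments.

We use the following assumptions, with constants $M\ge1$, $r>0$ and $\omega\ge0$.
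\begin{enumerate}
\item[(A1)] \emph{Bounded ratios.}
All rates are at most $M$, and $\bu\le M\bu'$ for all $\bu,\bu'\in\mathbb U$.
\item[(A2)] \emph{Contact structure.}
One of the following holds.
\begin{enumerate}
\item[(a)] Every $\beta\in\mathbb B$ is of the form $\kappa\beta^{\min}$ with a scalar $\kappa\ge1$.
\item[(b)] The compartments are partitioned into groups with no flows between them.
For all infections in group $g$ we have $\lambda_{ba}=\sigma_{ba}\lambda_g$, with constants $\sigma_{ba}\ge0$ and one force of infection $\lambda_g=\sum_{j\in\cI}\beta_{gj}x_j$.
\end{enumerate}
\item[(A3)] \emph{Suppression.}
There is a vector $w\in[1/M,1]^{\cI}$ such that
\[
w^\top A(\bs,(\beta^{\min},q))\le-r\,w^\top\qquad\forall\,(\bs,\z)\in\mathbb D,\ q\in\mathbb Q .
\]
\item[(A4)] \emph{Reinfection at rate at most $\omega$.}
Every directed cycle of the flow diagram that contains an infection also contains a transition whose rate is at most $\omega$ for all $q\in\mathbb Q$.
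\end{enumerate}
Case (a) of (A2) allows for several strains, ageing and migration.
Case (b) allows the entries of a contact matrix to be controlled separately, and the groups may infect one another.
If $q$ is fixed and $A$ is largest at the fully susceptible state, then (A3) holds for some $M$ and $r$ exactly when the reproduction number under lockdown is below one, see \cite{vdDW02}.
If no cycle contains an infection, then (A4) holds with $\omega=0$.
Note that (A1) excludes rates that can be switched off completely.

\subsection{The SEIRS Model}\label{subsec:seirs}

For explicit results we consider $n$ groups whose sizes $N_i=S_i+E_i+I_i+R_i$ sum to one,
\begin{equation}\label{eq:seirs}
\begin{aligned}
\dot S_i&=-\lambda_iS_i+\omega_iR_i, &\qquad \dot E_i&=\lambda_iS_i-\eta E_i,\\
\dot I_i&=\eta E_i-\gamma_iI_i, & \dot R_i&=\gamma_iI_i-\omega_iR_i,
\end{aligned}
\end{equation}
with $\lambda_i=\sum_j\beta_{ij}I_j$, $\eta>0$ and arbitrary $\omega_i\ge0$.
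The inputs are $\beta_{ij}\in[\beta_{ij}^{\min},\beta_{ij}^{\nom}]\subset\R_{\geq 0}$ and $\gamma_i\in[\gamma_{\nom},\gamma_{\max}]$, where $0<\gamma_{\nom}<\gamma_{\max}$.
The vector $\z$ collects all $E_i$ and $I_i$, and $\X$ is given by the cap $I:=\sum_iI_i\le I_{\max}$ with $I_{\max}>0$.
In this model the lockdown is the input $\bar\bu:=(\beta^{\min},\gamma_{\max})$, and $\bu_{\nom}:=(\beta^{\nom},\gamma_{\nom})$ means no intervention.
We set
\[
\beta_{\min}:=\max_j\sum_iN_i\beta_{ij}^{\min}
\]
and assume $\beta_{\min}>0$.
For $n=1$ and $\omega_1=0$ we recover the model of \cite{Source24}.
We do not impose (A1)--(A4) on \eqref{eq:seirs}.

\subsection{The Admissible Set and Safe Horizons}

For either model and $T\in[0,\infty]$, let $\U_T(\x^0)$ be the set of inputs that keep the solution $\x(\cdot\,;\x^0,\bu)$ in $\X$ up to time $T$.
The admissible set is
\[
\A:=\{\x^0\in\X:\U_\infty(\x^0)\ne\emptyset\}.
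\]
A number $H<\infty$ is a \emph{safe horizon} if $\U_H(\x^0)\ne\emptyset$ implies $\x^0\in\A$.

We repeatedly use the \emph{comparison principle}, see \cite[Ch.~3]{Smith95} and \cite[\S10]{Walter98}.
Let $G(t,y)$ be measurable in $t$ and uniformly Lipschitz in $y$ on a box, and let $G_i$ be nondecreasing in $y_j$ for $j\ne i$.
If two absolutely continuous curves in this box satisfy $\dot x\le G(t,x)$, $\dot y\ge G(t,y)$ and $x(0)\le y(0)$, then $x(t)\le y(t)$ for $t\ge0$.

\section{MPC without Terminal Ingredients}\label{sec:MPC}

We first specify the MPC scheme.
We then construct safe horizons for the two models and use them to analyse the closed loop.

\subsection{The Optimal Control Problem and the MPC Scheme}

Given a continuous running cost $\ell$, consider
\[
\OCPT:\qquad V_T(\x^0):=\inf_{\bu\in\U_T(\x^0)}\int_0^T\ell(\x(t;\x^0,\bu),\bu(t))\,\dee t .
\]
As in \cite{Source24}, we assume that the infimum is attained whenever $T<\infty$ and $\U_T(\x^0)\ne\emptyset$.
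The feasibility guarantees below do not need this, since they hold for any feasible choice in step~1 of Algorithm~\ref{alg:mpc}.
For $n=1$ the cost used in \cite{Source24} is
\begin{equation}\label{eq:sourcecost}
\ell(\x,\bu)=\vartheta(E^2+I^2)+(1-\vartheta)\Vert\bu-\bu_{\nom}\Vert_2^2,\qquad\vartheta\in(0,1].
\end{equation}

\begin{algorithm}[h]
\caption{MPC without terminal ingredients}\label{alg:mpc}
\noindent\textbf{Input}: sampling period $\delta>0$, prediction horizon $T\ge\delta$, state $\x^0\in\X$
\begin{enumerate}
\item Compute a minimiser $\bu^\star\in\U_T(\x^0)$ of $\OCPT$.
\item Apply $\bu^\star$ on $[0,\delta)$.
\item Replace $\x^0$ by $\x(\delta;\x^0,\bu^\star)$ and return to step 1.
\end{enumerate}
\end{algorithm}

\subsection{A Uniform Safe Horizon for the General Model}\label{subsec:proofgeneral}

Our aim is to show that a sufficiently long feasible plan contains a time at which one may switch to lockdown for good.
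This is not obvious, because a lockdown preserves susceptible individuals and may therefore increase later infections.
Moreover, some caps may be arbitrarily small compared with others.
We must therefore estimate each compartment relative to its own size.

Throughout this subsection (A1)--(A3) hold.
The letter $C\geq 1$ denotes constants, and $P$ denotes polynomials in $t$ with nonnegative coefficients.
They may change from line to line and, unless stated otherwise, depend only on $d$, $M$ and $r$.

Consider a term $q_{ba}x_a$ or $\beta_{baj}x_ax_j$ of the inflow to $b$, and let $k$ be the maximum of its coefficient over $\mathbb U$, divided by $M$.
We call $m(\x)=kx_a$, respectively $m(\x)=kx_ax_j$, an \emph{inflow monomial} of $b$.
By (A1) we have $k\le1$, and the term lies between $m(\x)$ and $Mm(\x)$ for every input.
The first lemma is a Harnack-type inequality.
It says that after one day no compartment is much smaller than its inflow, whatever the initial state was.

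\begin{lemma}\label{lem:harnack}
Every solution of \eqref{eq:model} in $\mathbb D$ satisfies $m(\x(t))\le Cx_b(t)$ for all $t\ge1$, all $b$ and all inflow monomials $m$ of $b$.
In particular, $|\dot x_b|\le Cx_b$ almost everywhere on $[1,\infty)$.
\end{lemma}
\begin{proof}
Each compartment has at most $2d^2$ inflow monomials, and its outflow rate per individual is at most $2Md^2$.
Let $h:=1/(8Md^2)$ and fix $t\ge1$.
Define vectors in $[0,1]^d$ by
\[
\xi^0:=\x(t-h),\qquad \xi_b^{i+1}:=\max\Bigl\{\xi_b^i,\ \max_m m(\xi^i)\Bigr\},
\]
where $m$ runs over the inflow monomials of $b$.

This iteration is stationary after $d$ steps, by the argument behind Dijkstra's algorithm, cf.\ \cite{Knuth77}.
Indeed, a coordinate can be raised in a step other than the first only through a monomial that involves a coordinate raised in the previous step.
Since a monomial does not exceed any of its variables, the largest newly assigned value does not increase from one step to the next.
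A coordinate that receives this largest value is therefore never raised again.
Hence at most $d$ steps change anything, and $\xi:=\xi^d$ satisfies $m(\xi)\le\xi_b$ for all inflow monomials of $b$.

Let $G_b(y):=M\sum_m m(y)$.
Then $\dot\x\le G(\x)$ and $G(2\xi)\le8Md^2\xi=\xi/h$.
Comparison with $(1+\tau/h)\xi$, $\tau\in[0,h]$, gives $\x(t)\le2\xi$.

For a lower bound let $t_i:=t-h+ih/d$, $c_0:=1/2$ and $c_{i+1}:=hc_i^2/(2d)$.
We claim that $\x\ge c_i\xi^i$ on $[t_i,t]$.
Over a time $h$ the outflow leaves a fraction of at least $e^{-1/4}>1/2$ in each compartment, which proves the claim for $i=0$.
If it holds for $i$, then for $\tau\in[t_{i+1},t]$ we have $x_b(\tau)\ge c_{i+1}\xi_b^i$ and
\[
x_b(\tau)\ge\frac12\int_{t_i}^{t_{i+1}}m(\x(\tau'))\,\dee\tau'\ge c_{i+1}m(\xi^i).
\]
So it holds for $i+1$.
We conclude that $m(\x(t))\le4m(\xi)\le4\xi_b\le4x_b(t)/c_d$.
\qed
\end{proof}

Assumption (A3) makes the total prevalence decay under lockdown.
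The next lemma shows that, after a fixed time, \emph{every} infected compartment stays below the value it had when the lockdown began.

\begin{lemma}\label{lem:decay}
There is an $L>0$, depending only on $d$, $M$ and $r$, with the following property.
If $t_0\ge1$ and $\beta=\beta^{\min}$ on $[t_0,\infty)$, then $\z(t)\le\z(t_0)$ for all $t\ge t_0+L$.
\end{lemma}
\begin{proof}
Let $\xi:=\x(t_0)$, measure time from $t_0$, and number the compartments so that $\xi_1\ge\dots\ge\xi_d$.
We prove by induction on $k$ that
\begin{equation}\label{eq:induction}
x_k(t)\le P(t)\xi_k\ \text{ if }k\in\cN,\qquad x_k(t)\le P(t)e^{-rt}\xi_k\ \text{ if }k\in\cI .
\end{equation}
The lemma then follows by choosing $L$ such that $P(t)e^{-rt}\le1$ for $t\ge L$.

Suppose that \eqref{eq:induction} holds for all indices outside $B:=\{k,\dots,d\}$, and put
\[
Y:=\sum_{b\in B\cap\cI}w_bx_b,\qquad W:=\sum_{a\in B\cap\cN}x_a .
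\]
Then $Y(0),W(0)\le d\xi_k$.
By Lemma~\ref{lem:harnack}, every inflow monomial of a compartment $b\in B$ satisfies $m(\xi)\le C\xi_b\le C\xi_k$.
If all its variables have indices outside $B$, the induction hypothesis gives $m(\x(t))\le\xi_kP(t)$.
There is an additional factor $e^{-rt}$ if one of these indices lies in $\cI$.

Now consider $\dot Y=\sum_{j\in\cI}\sum_{b\in B\cap\cI}w_bA_{bj}x_j$.
The terms with $j\in B$ contribute at most $-rY$.
This follows from (A3), because the omitted entries $A_{bj}$, $b\notin B$, are nonnegative.
The terms with $j\notin B$ are covered by the previous paragraph, except for those of the form $w_b\beta_{baj}x_ax_j$ with $a\in B$.
These sum to at most $CWe^{-rt}$, since $|\z(t)|\le Ce^{-rt}$ by (A3).
In $\dot W$ the flows within $B\cap\cN$ cancel, and those from $B\cap\cI$ are at most $CY$.
Thus,
\[
\dot Y\le-rY+(\xi_kP+CW)e^{-rt},\qquad \dot W\le\xi_kP+CY .
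\]
With $\overline W(t):=\max_{[0,t]}W$, integration gives
\[
Y(t)\le e^{-rt}\bigl(\xi_kP(t)+Ct\,\overline W(t)\bigr),\qquad
\overline W(t)\le\xi_kP(t)+C\int_0^t\tau e^{-r\tau}\,\overline W(\tau)\,\dee\tau .
\]
As $\tau e^{-r\tau}$ is integrable, Gr\"onwall's lemma yields $\overline W\le\xi_kP$, and then $Y\le\xi_kPe^{-rt}$.
This proves \eqref{eq:induction} for $k$.
\qed
\end{proof}

It remains to bridge the first $L$ days of the lockdown.
The following lemma says that a lockdown which starts at low prevalence does no harm over this period, compared with the original plan.

\begin{lemma}\label{lem:comparison}
For every $L>0$ there is an $\varepsilon\in(0,1]$, depending only on $d$, $M$, $r$ and $L$, with the following property.
Let $\x$ be a solution with input $(\beta,q)$, and let $t_0\ge1$ satisfy $|\z(t_0)|\le\varepsilon$.
Let $\tilde\x$ be the solution obtained on replacing $\beta$ by $\beta^{\min}$ from time $t_0$ on.
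Then $\tilde\z\le\z$ on $[t_0,t_0+L]$.
\end{lemma}
\begin{proof}
We work on $[t_0,t_0+L]$.
The constants $C$ may now depend on $L$, but not on $\varepsilon$.
Lemma~\ref{lem:harnack} applies to both solutions, so $x_b$ and $\tilde x_b$ stay within a factor $C$ of $x_b(t_0)$.
Compartments and monomials that vanish at $t_0$ therefore vanish throughout in both solutions, and we discard them.

\emph{Step 1: an equation for the ratios.}
Let $\rho_b:=\ln(x_b/\tilde x_b)$.
Index the remaining flows by $k$, and write $a(k)$ for the source of flow $k$ and $F_k$, $\tilde F_k$ for its sizes.
Put $\phi_k:=\ln(\lambda_k/\tilde\lambda_k)$ for an infection and $\phi_k:=0$ for a transition.
All $|\rho_b|$ and $|\phi_k|$ are at most $C$.
If $k$ enters $b$, then
\[
\frac{F_k}{x_b}-\frac{\tilde F_k}{\tilde x_b}
=\frac{\tilde F_k}{\tilde x_b}\bigl(e^{\rho_{a(k)}+\phi_k-\rho_b}-1\bigr).
\]
For an infection we also have $\lambda_k-\tilde\lambda_k=\tilde\lambda_k(e^{\phi_k}-1)$.
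The function $(e^y-1)/y$ is bounded above and away from zero on bounded sets, and both solutions have the same transition rates.
Hence $\rho(t_0)=0$ and
\begin{equation}\label{eq:ratio}
\dot\rho_b=\sum_{k\text{ into }b}\alpha_k\,(\rho_{a(k)}+\phi_k-\rho_b)-\sum_{\text{infections }k\text{ out of }b}\chi_k\phi_k .
\end{equation}
Here $0\le\chi_k(t)\le C\varepsilon$.
Moreover, by (A1) and Lemma~\ref{lem:harnack}, there are constants $\alpha_k^0\in(0,C]$ such that $\alpha_k^0/C\le\alpha_k(t)\le C\alpha_k^0$.

\emph{Step 2: the excess force of infection.}
Let
\[
D(t):=\max_{t_0\le\tau\le t}\ \max_{j\in\cI}\ \max\{-\rho_j(\tau),0\}.
\]
We must show that $D\equiv0$.
We claim that each group $g$ has a function $f_g\ge0$ such that, for every infection $k$ in that group,
\begin{equation}\label{eq:excess}
f_g-D\le\phi_k\le f_g+C\Phi_g,\qquad\text{where }\Phi_g(t):=\int_{t_0}^tf_g(\tau)\,\dee\tau .
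\end{equation}
In case (b) of (A2), all infections in a group have the same $\phi_k$, and $\phi_k\ge-D$ because $\beta\ge\beta^{\min}$.
We take $f_g:=\max\{\phi_k,0\}$.
In case (a) we regard all compartments as one group and take $f_g:=\ln\kappa$.
Then $\phi_k-f_g$ lies between $\min_{j\in\cI}\rho_j$ and $\max_{j\in\cI}\rho_j$.
So \eqref{eq:ratio} gives $|\dot\rho|\le C(|\rho|+f_g)$, and hence $|\rho|\le C\Phi_g$.
This proves \eqref{eq:excess}.

\emph{Step 3: uninfected compartments.}
Consider \eqref{eq:ratio} for the uninfected compartments of group $g$.
These equations form a linear system whose matrix is bounded and has nonnegative off-diagonal entries.
By \eqref{eq:excess}, its forcing is at least $-CD-C\varepsilon(f_g+\Phi_g)$.
Since $D$ and $\Phi_g$ are nondecreasing, every uninfected $a$ in the group satisfies
\begin{equation}\label{eq:uninfected}
\rho_a\ge-CD-C\varepsilon\Phi_g .
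\end{equation}

\emph{Step 4: infected compartments.}
Let $b\in\cI$ belong to group $g$.
The last sum in \eqref{eq:ratio} is then empty, so
\[
\rho_b(t)=\int_{t_0}^tK(t,\tau)\sum_{k\text{ into }b}\alpha_k(\tau)\bigl(\rho_{a(k)}(\tau)+\phi_k(\tau)\bigr)\,\dee\tau
\]
with an integrating factor $K(t,\tau)\in[1/C,1]$.
A transition into $b$ has an infected source, so its bracket is at least $-D$.
For an infection the bracket is at least $f_g-C\varepsilon\Phi_g-CD$, by \eqref{eq:excess} and \eqref{eq:uninfected}.
Therefore,
\[
\rho_b(t)\ge-C\int_{t_0}^tD(\tau)\,\dee\tau+\Bigl(\frac1C-C\varepsilon\Bigr)\Phi_g(t)\sum_{\text{infections }k\text{ into }b}\alpha_k^0 .
\]
For $\varepsilon\le C^{-2}$ the last term is nonnegative.
Thus $D(t)\le C\int_{t_0}^tD$, and Gr\"onwall's lemma gives $D\equiv0$.
\qed
\end{proof}

If immunity is lost slowly, then no input can sustain a high prevalence.
This is the only place where (A4) enters.

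\begin{lemma}\label{lem:average}
Under (A4), every solution satisfies $\int_0^t|\z(\tau)|\,\dee\tau\le C_1(1+\omega t)$, where $C_1\geq1$ depends only on $d$, $M$ and $r$.
\end{lemma}
\begin{proof}
Delete from the flow diagram all transitions whose rate never exceeds $\omega$.
Let $h_a$ be the largest number of infections on a directed walk from $a$ in the remaining diagram.
No remaining cycle contains an infection, so $h_a\le d$.
The numbers $h_a$ do not increase along remaining transitions, and they drop by at least one along infections.
Let $F$ be the total size of all infections.
Then, using (A3) for the second inequality,
\[
\frac{\dee}{\dee t}\sum_ah_ax_a\le-F+d^3\omega,\qquad
\frac{\dee}{\dee t}\,w^\top\z\le-r\,w^\top\z+F .
\]
Adding and integrating proves the assertion.
\qed
\end{proof}

The four lemmas combine to give our first main result.

\begin{theorem}\label{thm:general}
Given $d$, $M$ and $r$, there are positive constants $T_0$, $\omega_0$, $\varepsilon_0$ and $\Gamma$ with the following property.
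Let \eqref{eq:model} satisfy (A1)--(A3), and let $Z$ be any lower set.
Suppose that (A4) holds with $\omega\le\omega_0$, or that $|\z|\le\varepsilon_0$ on $Z$.
Then $T_0$ is a safe horizon.
Moreover, for every $\x^0\in\A$ there is an input in $\U_\infty(\x^0)$ for which $|\z(t)|\le\Gamma e^{-rt}|\z^0|$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Take $L$ from Lemma~\ref{lem:decay}, and let $\varepsilon_0$ be the corresponding number from Lemma~\ref{lem:comparison}.
Set
\[
T_1:=\frac{2C_1}{\varepsilon_0},\qquad\omega_0:=\frac{\varepsilon_0}{4C_1},\qquad T_0:=1+T_1+L .
\]
Let $(\beta,q)\in\U_{T_0}(\x^0)$, extended arbitrarily beyond $T_0$.
There is a $t_0\in[1,1+T_1]$ with $|\z(t_0)|\le\varepsilon_0$.
This is immediate if $|\z|\le\varepsilon_0$ on $Z$.
Otherwise it follows from Lemma~\ref{lem:average}, since $C_1(1+\omega_0(1+T_1))\le\varepsilon_0T_1$.

Switch to $\beta^{\min}$ at $t_0$, and call the resulting solution $\tilde\x$.
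Lemma~\ref{lem:comparison} gives $\tilde\z(t)\le\z(t)\in Z$ for $t\le t_0+L$.
Lemma~\ref{lem:decay} gives $\tilde\z(t)\le\z(t_0)\in Z$ for $t\ge t_0+L$.
As $Z$ is a lower set, the new input belongs to $\U_\infty(\x^0)$.
Finally, $|\tilde\z|$ grows at a bounded exponential rate up to $t_0\le T_0$, and $w^\top\tilde\z$ decays at rate $r$ afterwards.
\qed
\end{proof}

\subsection{The Sharp Horizon for the SEIRS Model}\label{subsec:proofseirs}

The constants in Theorem~\ref{thm:general} deteriorate very quickly with $d$ and are not suitable for tuning a controller.
For \eqref{eq:seirs} we can find the best horizon, with no restriction on the waning rates.
In this subsection $\gamma:=\gamma_{\max}$ and $\nu:=\eta+\gamma$, and a tilde marks the solution with input $\bar\bu$.
For $0<\Lambda\le\nu/4$ define
\[
\Theta(\Lambda):=\int_0^\infty\frac{\dee p}{p^2+\nu p+\nu\Lambda},
\qquad\text{and let}\qquad
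\Lambda^\star:=\frac{\eta(\gamma-\beta_{\min})}{\nu}.
\]
If $\beta_{\min}<\gamma$, then $0<\Lambda^\star<\nu/4$, and $\Theta(\Lambda^\star)$ equals the number $T^\star$ in \eqref{eq:Tstar}.
The next lemma is a quantitative counterpart of Lemma~\ref{lem:comparison}.

\begin{lemma}\label{lem:seirs}
Let $0<\Lambda\le\nu/4$ and $0<t_1\le\Theta(\Lambda)$.
Suppose that $\tilde\lambda_i\le\Lambda$ on $[0,t_1]$ for all $i$.
Then every solution of \eqref{eq:seirs} with the same initial state satisfies $I_i\ge\tilde I_i$ on $[0,t_1]$ for all $i$.
\end{lemma}
\begin{proof}
Let $\psi(\theta):=\eta\int_0^\theta e^{-\eta(\theta-\tau)}e^{-\gamma\tau}\,\dee\tau$.
We use the elementary inequality
\begin{equation}\label{eq:elementary}
\Lambda\int_0^\theta\psi(\tau)\,\dee\tau<\min\{\psi(\theta),e^{-\gamma\theta}\},\qquad0<\theta\le\Theta(\Lambda),
\end{equation}
which is proved in \ref{app:elementary}.

Fix $i$ and $t\in(0,t_1]$.
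For $\theta\in[0,t]$ solve the adjoint system
\begin{align*}
v_S'&=\tilde\lambda_i(t-\theta)\,(v_E-v_S), & v_E'&=\eta(v_I-v_E),\\
v_I'&=\gamma(v_R-v_I), & v_R'&=\omega_i(v_S-v_R),
\end{align*}
with $v_I(0)=1$ and $v_S(0)=v_E(0)=v_R(0)=0$.
All four components stay in $[0,1]$, and $v_I\ge e^{-\gamma\theta}$, $v_E\ge\psi$.
Let $\x_i:=(S_i,E_i,I_i,R_i)^\top$.
Differentiating $v(t-\tau)^\top(\x_i-\tilde\x_i)(\tau)$ and integrating gives
\begin{equation}\label{eq:duhamel}
I_i(t)-\tilde I_i(t)=\int_0^t\Bigl[(\lambda_i-\tilde\lambda_i)S_i\,(v_E-v_S)+(\gamma-\gamma_i)I_i\,(v_I-v_R)\Bigr]\dee\tau,
\end{equation}
where $v$ is evaluated at $t-\tau$ and everything else at $\tau$.

We claim that $v_E>v_S$ and $v_I>v_R$ on $(0,t]$.
Since $(v_E-v_S)'(0)=\eta>0$, there is a largest $\theta_1\in(0,t]$ such that $v_E\ge v_S$ on $[0,\theta_1]$.
On this interval $v_S$ is nondecreasing.
Variation of constants then gives, in turn, $v_R\le v_S$, $v_I\le e^{-\gamma\theta}+v_S$ and $v_E\le\psi+v_S$.
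Hence $v_S'\le\Lambda\psi$, and \eqref{eq:elementary} yields
\[
v_R\le v_S\le\Lambda\int_0^\theta\psi(\tau)\,\dee\tau<\min\{v_E,v_I\}\qquad\text{on }(0,\theta_1].
\]
So $\theta_1=t$, and the claim holds.

Let $D:=\max_j\max\{\tilde I_j-I_j,0\}$.
Then $\lambda_i-\tilde\lambda_i\ge-D\sum_j\beta_{ij}^{\min}$.
By \eqref{eq:duhamel} and the claim, $D(t)$ is at most a constant times $\int_0^tD$.
Thus $D\equiv0$ on $[0,t_1]$.
\qed
\end{proof}

Our second main result says that if the lockdown fails to maintain the cap, then every input fails, and does so within $T^\star$ days.

\begin{theorem}\label{thm:seirs}
Consider \eqref{eq:seirs} with $\beta_{\min}<\gamma_{\max}$ and arbitrary $\omega_i\ge0$.
Suppose that $n=1$, or that $I_{\max}\max_{i,j}\beta_{ij}^{\min}<\Lambda^\star$.
Then, for $\x^0\in\X$,
\[
\U_{T^\star}(\x^0)\ne\emptyset\quad\Longleftrightarrow\quad\x^0\in\A\quad\Longleftrightarrow\quad\bar\bu\in\U_\infty(\x^0).
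\]
In particular, $T^\star$ is a safe horizon.
\end{theorem}
\begin{proof}
Suppose that $\bar\bu\notin\U_\infty(\x^0)$.
It suffices to show that $\U_{T^\star}(\x^0)=\emptyset$.
The total $y:=\sum_i\tilde I_i$ satisfies
\begin{equation}\label{eq:secondorder}
\ddot y+\nu\dot y=\eta\Bigl(\sum_i\tilde\lambda_i\tilde S_i-\gamma y\Bigr)\le-\nu\Lambda^\star y .
\end{equation}
Thus $e^{\nu t}\dot y$ is nonincreasing, and $y$ cannot rise again once it has stopped rising.
So there is a $t_1>0$ such that $\dot y>0$ on $[0,t_1)$ and $y(t_1)>I_{\max}$.
We may take $y(t_1)$ as close to $I_{\max}$ as we wish.

We claim that for some $\Lambda\in(0,\nu/4]$,
\begin{equation}\label{eq:twoconditions}
\tilde\lambda_i\le\Lambda\quad\text{and}\quad\ddot y+\nu\dot y+\nu\Lambda y\le0\qquad\text{on }[0,t_1].
\end{equation}
If $I_{\max}\max_{i,j}\beta_{ij}^{\min}<\Lambda^\star$, then $\Lambda=\Lambda^\star$ works.
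If $n=1$, take $\Lambda:=\beta_{\min}\,y(t_1)$, so that the first inequality holds.
The sum $\tilde E+\tilde I$ is nonincreasing, and $\eta\tilde E\ge\gamma\tilde I$ at $t_1$.
Therefore, on $[0,t_1]$,
\[
\eta(\gamma-\beta_{\min}\tilde S)\ge\eta\gamma(1-\tilde S)\ge\eta\gamma\,(\tilde E+\tilde I)(t_1)\ge\gamma\nu\,y(t_1)\ge\nu\Lambda .
\]
By the equality in \eqref{eq:secondorder}, this proves the second inequality.
It also gives $\nu\Lambda\le\eta\gamma\le\nu^2/4$.

On $(0,t_1)$ the function $p:=\dot y/y$ is positive, and $\dot p\le-(p^2+\nu p+\nu\Lambda)$ by \eqref{eq:twoconditions}.
Separation of variables gives $t_1\le\Theta(\Lambda)$.
In the same way, \eqref{eq:secondorder} gives $t_1\le T^\star$.
Lemma~\ref{lem:seirs} now shows that $I(t_1)\ge y(t_1)>I_{\max}$ for every input.
\qed
\end{proof}

The number $T^\star$ cannot be lowered, even if one only considers admissible initial states and the cost \eqref{eq:sourcecost}.
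Without suppression, no horizon is safe for all caps.

\begin{proposition}\label{prop:sharp}
Consider \eqref{eq:seirs} with $n=1$ and any $\omega_1\ge0$.
\begin{enumerate}
\item Let $\beta_{\min}<\gamma_{\max}$ and $T<T^\star$, or let $\beta_{\min}\ge\gamma_{\max}$ and $T<\infty$.
Then $T$ is not a safe horizon if $I_{\max}$ is sufficiently small.
\item Let $\beta_{\min}<\gamma_{\max}$ and $\delta\le T<T^\star$, and use the cost \eqref{eq:sourcecost} with $\vartheta<1$.
Then there are a cap and a state $\x^0\in\A$ from which Algorithm~\ref{alg:mpc} loses feasibility.
\end{enumerate}
\end{proposition}
\begin{proof}
Both parts follow from a linearisation at the disease-free state, see \ref{app:sharp}.
\qed
\end{proof}

\subsection{Recursive Feasibility and Elimination of the Disease}

We now turn to the closed loop.
The first part of the next theorem holds for any objective.
The second part is a relaxed Lyapunov inequality of the kind considered in \cite{Source24}, here with reinfection and on all of $\A$.
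Once a safe horizon is known, both parts follow by standard arguments, cf.\ \cite{Kerrigan00} and \cite{Grimm05}.

\begin{theorem}\label{thm:mpc}
Let $H:=T_0$ under the hypotheses of Theorem~\ref{thm:general}, or $H:=T^\star$ under those of Theorem~\ref{thm:seirs}.
Let $\delta>0$.
\begin{enumerate}
\item If $T\ge H+\delta$, then $\OCPT$ is feasible exactly on $\A$.
For every running cost, Algorithm~\ref{alg:mpc} is recursively feasible from every $\x^0\in\A$.
\item Suppose that $c_1|\z|^2\le\ell(\x,\bu)\le c_2|\z|^2$ with $c_1,c_2>0$.
There is a constant $C_2>0$, independent of the caps, such that for $T>H+\delta+C_2$ and all $\x^0\in\A$,
\[
V_T(\x(\delta;\x^0,\bu^\star))\le V_T(\x^0)-(1-\alpha)\int_0^\delta\ell(\x(t;\x^0,\bu^\star),\bu^\star(t))\,\dee t,
\]
where $\alpha:=C_2/(T-H-\delta)$.
Along the closed loop $\z$ tends to zero exponentially, and the total cost is at most $V_\infty(\x^0)/(1-\alpha)$.
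\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bu\in\U_T(\x^0)$ and $t\le T-H$.
The rest of this plan respects the constraints for at least $H$ days, so $\x(t;\x^0,\bu)\in\A$.
Taking $t=0$ and $t=\delta$ proves the first part.

For the second part, note that $V_T\le V_\infty\le\bar c\,|\z|^2$ on $\A$, with $\bar c$ independent of the caps.
For \eqref{eq:model} this follows from Theorem~\ref{thm:general}.
For \eqref{eq:seirs} we use $\bar\bu$, under which $\sum_i(E_i+pI_i)$ decays exponentially for any $p\in(\beta_{\min}/\gamma_{\max},1)$.
Also, $|\z|$ decays at most at a fixed exponential rate.
Hence $\int_0^\delta\ell\ge c_3|\z^0|^2$ along every solution, for some $c_3>0$.

On the optimal trajectory there is a $t\in[\delta,T-H]$ such that
\[
c_1(T-H-\delta)\,|\z(t)|^2\le V_T(\x^0)\le\bar c\,|\z^0|^2 .
\]
Since $\x(t)\in\A$, we obtain
\[
V_T(\x(\delta))\le\int_\delta^t\ell+\bar c\,|\z(t)|^2
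\le V_T(\x^0)-\int_0^\delta\ell+\frac{\bar c^{\,2}|\z^0|^2}{c_1(T-H-\delta)} .
\]
This gives the asserted inequality with $C_2:=\bar c^{\,2}/(c_1c_3)$.
As $c_3|\z|^2\le V_T\le\bar c\,|\z|^2$, the value $V_T$ shrinks by a factor of at most $1-(1-\alpha)c_3/\bar c$ in each step, and $\z$ decays exponentially.
Summing the inequality over all steps gives the bound on the cost.
\qed
\end{proof}

\begin{remark}\label{rem:endemic}
The second part covers \eqref{eq:sourcecost} with $\vartheta=1$, and costs such as $|\z|^2(1+\Vert\bu-\bu_{\nom}\Vert_2^2)$.
It cannot be extended to \eqref{eq:sourcecost} with $\vartheta<1$.
Let $n=1$, $\omega_1>0$, $\beta^{\nom}>\gamma_{\nom}$ and $\z^0\ne0$, and suppose that $\z\to0$ along the closed loop.
Then $S\to1$.
At late sampling instants $\bu_{\nom}$ is feasible and its cost tends to zero, so $\bu^\star-\bu_{\nom}\to0$ in $L^2$.
For $p\in(1,\beta^{\nom}/\gamma_{\nom})$ there are $c,C>0$ such that
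\[
\frac{\dee}{\dee t}\ln(E+pI)\ge c-C|\bu-\bu_{\nom}|-C(1-S).
\]
Hence $E+pI$ increases over every late sampling interval, which is a contradiction.
The same argument shows that $V_\infty(\x^0)=\infty$.
With this cost the disease is thus never eliminated, while the first part of Theorem~\ref{thm:mpc} still applies.
\end{remark}

\subsection{Fast Waning and Failure of Suppression}

In view of Theorem~\ref{thm:seirs}, one might hope that (A1)--(A3) alone give a safe horizon.
They do not.
In the following example frequent mild infections protect against severe disease, so that hospital admissions rise when transmission declines.

\begin{proposition}\label{prop:counter}
There is a model with eight compartments and one cap that satisfies (A1)--(A3) and has no safe horizon.
\end{proposition}
\begin{proof}
There are two groups, each of size one, and the only input is $\kappa\in[1/10,1]$.
The first group has compartments $S,I,R$.
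The second has compartments $P$ (protected), $W$ (waned), $J_1$ (mild) and $J_2$ (severe).
The rates per individual are
\begin{gather*}
S\xrightarrow{\ \kappa I\ }I,\qquad R\xrightarrow{\ 10\kappa I\ }I,\qquad I\xrightarrow{\ 2\ }R\xrightarrow{\ 1\ }S,\\
P\xrightarrow{\ \sigma\kappa I\ }J_1\xrightarrow{\ 1\ }P,\qquad
P\xrightarrow{\ 1\ }W\xrightarrow{\ \sigma\kappa I\ }J_2\xrightarrow{\ 1\ }P,
\end{gather*}
with $\sigma>10$.
Assumptions (A1) and (A2) are clear, and (A3) holds with weights $(1,1/\sigma,1/\sigma)$ on $(I,J_1,J_2)$ and $r=9/10$.

Suppose that $I(t)=1/\sigma$ at some time $t$.
Since $|\dot I|\le8I$, we have $\sigma\kappa I\in[e^{-8}/10,e^8]$ on $[t,t+1]$.
The diagram of the second group is strongly connected.
Therefore $J_2(t+1)\ge c_0$, where $c_0>0$ depends neither on $\sigma$ nor on the state or the input.
Impose the cap $J_2\le c_0/2$ and take $\sigma>10/c_0$.
Then no solution that respects the cap forever passes through $I=1/\sigma$.

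With $N:=I+R$, the first group obeys
\[
\dot I=\kappa I(1+9N-10I)-2I,\qquad\dot N=\kappa I(1-N)-(N-I).
\]
The comparison principle applies on $[0,1]^2$, and the right-hand sides are nondecreasing in $\kappa$ for $I\le N$.
Let $\kappa=1$.
Then $\dot N=0$ exactly on the curve $N=2I/(1+I)$, and on this curve
\[
\dot I=-\frac{I(1-5I)(1-2I)}{1+I}.
\]
A solution that starts on the curve with $1/10<I<1/5$ is nonincreasing in both components, by the comparison principle.
It converges to an equilibrium with $I<1/5$, hence to the origin.
By comparison again, $I\to0$ from such a point under \emph{every} input.
These states are therefore not admissible.

However, they accumulate at the equilibrium of the full model with $\kappa=1$ and $I=1/5$.
At this equilibrium $J_2=\lambda/(1+\lambda)^2$ with $\lambda=\sigma/5$, so $J_2<5/\sigma<c_0/2$.
By continuous dependence, states close enough to it respect the cap for any prescribed length of time.
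\qed
\end{proof}

If susceptible compartments are never replenished, then one can do without (A1)--(A3).
The price is a horizon that depends on the initial state.

\begin{proposition}\label{prop:closed}
Suppose that no flow in \eqref{eq:model} enters a compartment from which infection is possible.
Suppose also that $w^\top A(0,\bu)\le-r\,w^\top$ for all $\bu\in\mathbb U$, with some $r>0$ and $w\in(0,1]^{\cI}$.
Then there is a $C_3>0$ such that, for every lower set $Z$, every running cost and every $\varepsilon>0$, Algorithm~\ref{alg:mpc} with $T\ge\delta+C_3/\varepsilon$ is recursively feasible from all $\x^0\in\A$ with $\min_{j\in\cI}x_j^0\ge\varepsilon$.
\end{proposition}
\begin{proof}
The total size $F$ of the infections satisfies $\int_0^\infty F\le d$.
Together with $\frac{\dee}{\dee t}w^\top\z\le-rw^\top\z+F$, this gives $\int_0^\infty|\z|\le C_3$ for every solution.

Suppose that $\OCPT$ is feasible at time $k\delta$.
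The past input followed by the current plan is an input $\bu\in\U_{k\delta+T}(\x^0)$.
There is a $p\in[(k+1)\delta,k\delta+T]$ with $|\z(p)|\le\varepsilon$, and so $\z(p)\le\z^0$.
Repeat $\bu|_{[0,p)}$ periodically.
The compartments on which $A$ depends are nonincreasing, so $A(\bs(t+p),\bu(t))\le A(\bs(t),\bu(t))$.
By comparison, $\z(t+p)\le\z(t)$ for all $t\ge0$.
The periodic input thus respects the constraints forever, and $\x((k+1)\delta)\in\A$.
\qed
\end{proof}

\section{Numerical Example}\label{sec:numerics}

We evaluate \eqref{eq:Tstar} for the parameters of \cite{Sauerteig22,Source24}, namely $\eta=1/4.6$, $\beta_{\min}=0.22$ and $\gamma_{\max}=0.5$.
This gives $\mu_-\approx0.0983$, $\mu_+\approx0.6191$ and $T^\star\approx3.53$ days.
With daily sampling, a horizon of five days is therefore recursively feasible for every admissible state, cap, cost and waning rate.
By Proposition~\ref{prop:sharp}, three days are not.
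For one particular initial state and cap, \cite{Source24} reports that two days suffice, against $25$ days for the scheme with terminal ingredients in \cite{Sauerteig22}.

For networks, $\Lambda^\star\approx0.085$.
With $I_{\max}=0.05$, Theorem~\ref{thm:seirs} applies as long as every lockdown contact rate is below $1.69$, which is more than seven times $\beta_{\min}$.
Table~\ref{tab:horizon} shows that the horizon remains short when quarantine is weaker.
By \eqref{eq:Tstar}, it grows only logarithmically as the reproduction number under lockdown approaches one.

\begin{table}[htb]
\centering
\caption{The critical horizon for $\eta=1/4.6$ and $\beta_{\min}=0.22$.}\label{tab:horizon}
\begin{tabular}{|l|ccccc|}
\hline
$\gamma_{\max}$ & 0.50 & 0.40 & 0.30 & 0.25 & 0.23\\
\hline
$\beta_{\min}/\gamma_{\max}$ & 0.44 & 0.55 & 0.73 & 0.88 & 0.96\\
\hline
$T^\star$ (days) & 3.5 & 4.3 & 5.8 & 7.9 & 10.3\\
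\hline
\end{tabular}
\end{table}

\section{Conclusions and Perspectives}\label{sec:conclusion}

Under (A1)--(A3), and with slow reinfection or low prevalence, every sufficiently long feasible plan passes through a state from which a permanent lockdown is feasible.
A terminal constraint is then unnecessary, whatever the cost and the caps.
For the suppressible SEIRS model the least horizon that is safe for all caps is $T^\star$, regardless of the waning rate.
This is the time that a small, newly exposed cohort needs under lockdown to produce its peak of infectious individuals.

Several questions remain open.
It would be useful to have realistic values of $T_0$ and $\omega_0$ for models with hospital compartments, and to allow rates that can be switched off in Theorem~\ref{thm:general}.
We give no positive result for the case where reinfection occurs and a lockdown cannot suppress the disease.
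Finally, Remark~\ref{rem:endemic} shows that the cost \eqref{eq:sourcecost} may keep the disease in circulation, and we do not know whether that closed loop settles or oscillates.

\appendix

\section{Proof of Inequality \eqref{eq:elementary}}\label{app:elementary}

Rescale time so that $\eta+\gamma=1$, and let $\Delta:=\sqrt{1-4\Lambda}\in[0,1)$.
Then
\[
\Theta(\Lambda)=\frac1\Delta\ln\frac{1+\Delta}{1-\Delta}
=2+\sum_{k\ge1}\frac{2\Delta^{2k}}{2k+1}\le2-\ln(1-\Delta^2),
\]
with the value $2$ at $\Delta=0$.
Hence $\Lambda e^\theta\le e^2/4$ for $\theta\le\Theta(\Lambda)$.
For $0<m\le1/2$ it follows that
\begin{equation}\label{eq:e28}
\Lambda\int_0^\theta e^{m\tau}\,\dee\tau\le2\Lambda(e^{\theta/2}-1)\le e\sqrt\Lambda-2\Lambda\le\frac{e^2}{8}<1 .
\end{equation}
With $m:=\min\{\eta,\gamma\}$, the function $e^{m\theta}\psi(\theta)=\eta\int_0^\theta e^{-(1-2m)\tau}\,\dee\tau$ is increasing.
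So $\psi(\tau)\le e^{m(\theta-\tau)}\psi(\theta)$ for $\tau\le\theta$, and \eqref{eq:e28} gives $\Lambda\int_0^\theta\psi<\psi(\theta)$.

Next, $\gamma\psi$ is the density of a sum of two independent exponential random variables with rates $\eta$ and $\gamma$.
Thus $\gamma\int_0^\theta\psi\le\min\{1-e^{-\gamma\theta},1-e^{-\eta\theta}\}$.
If $\gamma\le1/2$, then \eqref{eq:e28} gives
\[
e^{\gamma\theta}\Lambda\int_0^\theta\psi\le\Lambda\,\frac{e^{\gamma\theta}-1}{\gamma}<1 .
\]
If $\gamma>1/2$, then
\[
e^{\gamma\theta}\Lambda\int_0^\theta\psi\le2\Lambda e^{\theta}\,e^{-\eta\theta}(1-e^{-\eta\theta})\le2\cdot\frac{e^2}{4}\cdot\frac14<1 .
\]
This proves \eqref{eq:elementary}.
\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Consider the initial state $\x^\epsilon:=(1-\epsilon,\epsilon,0,0)^\top$.
On bounded time intervals $1-S=O(\epsilon)$, uniformly in the input $\bu=(\beta_{11},\gamma_1)$.
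As $\epsilon\to0$, the pair $(E,I)/\epsilon$ therefore converges, uniformly in $t$ and $\bu$, to the solution of
\begin{equation}\label{eq:linear}
\dot\zeta=\beta_{11}y-\eta\zeta,\qquad\dot y=\eta\zeta-\gamma_1y,\qquad(\zeta,y)(0)=(1,0).
\end{equation}
Write $y^{\bu}$ for its second component and $\bar y:=y^{\bar\bu}$.
By comparison, $y^{\bu}\ge\bar y$.
Explicitly,
\[
\bar y(t)=\eta\,\frac{e^{-\mu_-t}-e^{-\mu_+t}}{\mu_+-\mu_-}.
\]
This function is strictly increasing on $[0,T^\star]$ if $\beta_{\min}<\gamma_{\max}$, and on $[0,\infty)$ otherwise.

\emph{Part 1.}
Choose $T'>T$ in this interval and $c\in(\bar y(T),\bar y(T'))$, and put $\epsilon:=I_{\max}/c$.
For small $I_{\max}$ we have $\bar\bu\in\U_T(\x^\epsilon)$, while every input violates the cap at time $T'$.

\emph{Part 2.}
Let $t_\epsilon$ be the first zero of the derivative of $\tilde I$, and take $I_{\max}:=\tilde I(t_\epsilon)$.
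By the proof of Theorem~\ref{thm:seirs}, $t_\epsilon\le T^\star$ and $\tilde I$ is maximal at $t_\epsilon$.
Thus $\x^\epsilon\in\A$, and $t_\epsilon\to T^\star$ and $I_{\max}/\epsilon\to\bar y(T^\star)$ as $\epsilon\to0$.
That proof also shows that Lemma~\ref{lem:seirs} applies with $t_1=t_\epsilon$.
In \eqref{eq:duhamel} with $t=t_\epsilon$ we then have $\lambda_1-\tilde\lambda_1\ge(\beta_{11}-\beta_{\min})I$, and the factors $S$, $I$, $v_E-v_S$ and $v_I-v_R$ are positive for $0<\tau<t_\epsilon$.
So every input in $\U_\infty(\x^\epsilon)$ equals $\bar\bu$ almost everywhere on $[0,t_\epsilon]$.
It therefore suffices to show that, for small $\epsilon$, no minimiser of $\OCPT$ equals $\bar\bu$ almost everywhere on $[0,\delta]$.

Suppose that such minimisers exist along a sequence $\epsilon\to0$.
A subsequence converges weakly in $L^2(0,T)$ to an input $\bu^0$, which equals $\bar\bu$ on $[0,\delta]$.
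Since \eqref{eq:linear} is affine in the input, the corresponding solutions converge uniformly.
Hence $y^{\bu^0}\le\bar y(T^\star)$ on $[0,T]$.
With $J(\bu):=(1-\vartheta)\int_0^T\Vert\bu-\bu_{\nom}\Vert_2^2\,\dee t$, weak lower semicontinuity gives $J(\bu^0)\le\liminf V_T(\x^\epsilon)$.

For $k\in[0,1]$ let $\bu^k:=\bar\bu+(1-k)(\bu^0-\bar\bu)$.
The matrix of \eqref{eq:linear} for $\bu^0$ exceeds that for $\bar\bu$ entrywise.
Iterating the variation of constants formula shows that $y^{\bu^k}(t)$ is a power series in $1-k$ with nonnegative coefficients.
It is thus convex in $k$, and
\[
y^{\bu^k}(t)\le\bar y(T^\star)-k\bigl(\bar y(T^\star)-\bar y(T)\bigr),\qquad t\in[0,T].
\]
Take $k=h^{3/2}$ with a small $h\in(0,\delta)$.
Let $\hat\bu$ equal $\bu_{\nom}$ on $[0,h]$ and $\bu^k$ afterwards.
As $y=O(h)$ on $[0,h]$, this replacement changes the solution of \eqref{eq:linear} by $O(h^2)$.
For small $h$ we conclude that $\max_{[0,T]}y^{\hat\bu}<\bar y(T^\star)$ and
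\[
J(\hat\bu)\le J(\bu^0)-(1-\vartheta)\Vert\bar\bu-\bu_{\nom}\Vert_2^2\,h+O(h^{3/2})<J(\bu^0).
\]
Thus $\hat\bu\in\U_T(\x^\epsilon)$ for small $\epsilon$, and its cost tends to $J(\hat\bu)<\liminf V_T(\x^\epsilon)$.
This contradicts the definition of $V_T$.
\qed

\begin{thebibliography}{99}

\bibitem{Het2000}
H.~W. Hethcote, The mathematics of infectious diseases, SIAM Rev. 42 (2000) 599--653.

\bibitem{GruPan17}
L.~Gr\"une, J.~Pannek, Nonlinear Model Predictive Control: Theory and Algorithms, 2nd ed., Springer, 2017.

\bibitem{Grundel22}
S.~Grundel, S.~Heyder, T.~Hotz, T.~K.~S. Ritschel, P.~Sauerteig, K.~Worthmann, How much testing and social distancing is required to control COVID-19? Some insight based on an age-differentiated compartmental model, SIAM J. Control Optim. 60 (2022) S145--S169.

\bibitem{Koehler21}
J.~K\"ohler, L.~Schwenkel, A.~Koch, J.~Berberich, P.~Pauli, F.~Allg\"ower, Robust and optimal predictive control of the COVID-19 outbreak, Annu. Rev. Control 51 (2021) 525--539.

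\bibitem{Sauerteig22}
P.~Sauerteig, W.~Esterhuizen, M.~Wilson, T.~K.~S. Ritschel, K.~Worthmann, S.~Streif, Model predictive control tailored to epidemic models, arXiv:2111.06688 (2021).

\bibitem{Talaei26}
M.~Talaei, A.~Olshevsky, L.~F. White, I.~Ch. Paschalidis, Network epidemic control via model predictive control: extended version, arXiv:2604.13357 (2026).

\bibitem{Melhani26}
L.~R. Melhani, L.~Gr\"une, A.~Sferlazza, D.~Persano Adorno, F.~D'Ippolito, A.~Firenze, Optimal control of pandemic dynamics via model predictive control: a health-economic trade-off analysis, arXiv:2607.11306 (2026).

\bibitem{Source24}
W.~Esterhuizen, P.~Sauerteig, S.~Streif, K.~Worthmann, MPC without terminal ingredients tailored to the SEIR compartmental epidemic model, arXiv:2403.09151 (2024).

\bibitem{Boccia14}
A.~Boccia, L.~Gr\"une, K.~Worthmann, Stability and feasibility of state constrained MPC without stabilizing terminal constraints, Systems Control Lett. 72 (2014) 14--21.

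\bibitem{EWS20}
W.~Esterhuizen, K.~Worthmann, S.~Streif, Recursive feasibility of continuous-time model predictive control without stabilising constraints, IEEE Control Syst. Lett. 5 (2020) 265--270.

\bibitem{GilbertTan91}
E.~G. Gilbert, K.~T. Tan, Linear systems with state and control constraints: the theory and application of maximal output admissible sets, IEEE Trans. Automat. Control 36 (1991) 1008--1020.

\bibitem{Kerrigan00}
E.~C. Kerrigan, J.~M. Maciejowski, Invariant sets for constrained nonlinear discrete-time systems with application to feasibility in model predictive control, in: Proc. 39th IEEE Conference on Decision and Control, 2000.

\bibitem{Avram22}
F.~Avram, L.~Freddi, D.~Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, Appl. Math. Comput. 418 (2022) 126816.

\bibitem{ELS21}
W.~Esterhuizen, J.~L\'evine, S.~Streif, Epidemic management with admissible and robust invariant sets, PLoS ONE 16 (2021) e0257598.

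\bibitem{vdDW02}
P.~van den Driessche, J.~Watmough, Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission, Math. Biosci. 180 (2002) 29--48.

\bibitem{Smith95}
H.~L. Smith, Monotone Dynamical Systems, American Mathematical Society, 1995.

\bibitem{Walter98}
W.~Walter, Ordinary Differential Equations, Springer, 1998.

\bibitem{Knuth77}
D.~E. Knuth, A generalization of Dijkstra's algorithm, Inform. Process. Lett. 6 (1977) 1--5.

\bibitem{Grimm05}
G.~Grimm, M.~J. Messina, S.~E. Tuna, A.~R. Teel, Model predictive control: for want of a local control Lyapunov function, all is not lost, IEEE Trans. Automat. Control 50 (2005) 546--558.

\end{thebibliography}

\end{document}
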